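# Strategy-Proof Look-Ahead Dispatch of Finite Deterministic Systems: Exponentially Small Loss under Offer Caps and Recurring Forecast Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract**—An operator dispatches a finite-state system with deterministic, controllable dynamics, using bids that arrive $p$ periods in advance. We ask whether end-of-horizon effects can be removed without leaving bidders anything to exploit. For capped bids, we construct a randomized mechanism that is exactly truthful in expectation and uses no model of future bids. Suppose that forecast horizons with a fixed margin recur with probability bounded below, and that $p$ is large relative to the cap. Then the expected loss per period against perfect foresight is exponentially small in $p$. On a two-state example, the best loss of a truthful mechanism is $e^{-\Theta(p)}$ when the cap is at most a small multiple of $p$, and $\Theta(1/p)$ when it is at least $24p$. On that example, every truthful maximal-in-range mechanism loses $\Omega(1/p)$. Finally, for a battery that takes at least two periods, and fewer than $p$, to fill, every rolling-horizon policy with a terminal reward can be manipulated under every payment rule.

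## I. INTRODUCTION

Electricity markets are cleared by optimizing over a moving window, because offers are available only a limited time ahead. The edge of the window distorts the dispatch, and participants can profit from the distortion. Hu and Defourny [1] recall a case in California in which bids were designed to exploit a truncated horizon. They propose to continue the window periodically, which combines the two usual remedies: a terminal reward and a longer horizon. Their bounds concern the periodic problem with its rewards taken as given. This leaves the question raised by their example: how close to optimal can a look-ahead policy be if nobody can gain by misreporting?

Vickrey–Clarke–Groves (VCG) payments [2] make truthful bidding optimal when the whole horizon is cleared at once. Their dynamic versions rely on a stochastic model of the future [3], [4]. Pricing rules for multi-interval dispatch give truthful-bidding incentives to price takers [5], [6]. The closest work to ours is that of Tanaka and Gupta [7], who combine model predictive control with VCG-like payments and bound the gain from misreporting. Exact truthfulness can be obtained by optimizing over a fixed range of schedules, or of lotteries over schedules [8], [9]. For instance, the system can be returned to a reference state at the end of each window, which loses $O(1/p)$ per period. In related settings, truthful auctions with online supply face strong impossibility results [10], while several matching and auction problems have locally computable truthful mechanisms [11].

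We consider finite systems with deterministic, controllable dynamics and risk-neutral bidders. There are three contributions.

- For capped bids, we construct a look-ahead mechanism that is exactly truthful in expectation. It follows the perfect-foresight schedule wherever the nearby bids determine that schedule by a sufficient margin. Under a recurrence condition on forecast horizons, and for $p$ large relative to the cap, its loss per period is exponentially small in $p$.
- On a two-state example, we show that exponential decay is the best possible and that the restriction on the cap is necessary up to a constant factor. On this example no fixed-range mechanism improves on order $1/p$.
- For a battery that takes at least two periods, and fewer than $p$, to fill, we show that no terminal reward, periodic or otherwise, is compatible with truthful bidding.

We use the classical link between truthfulness and convexity [12], and the notion of a forecast horizon [13], [14]. Averaging staggered windows is familiar in online optimization [15]. Subtracting their overlaps is the idea of the cluster variation method [16]. This subtraction can destroy convexity, and our main step is a correction that restores convexity exactly while remaining inactive for typical bids.

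Section II sets up the problem. Section III constructs and analyzes the mechanism. Section IV gives the lower bounds, Section V treats storage, and Section VI concludes.

## II. LOOK-AHEAD PROBLEMS WITH BIDDERS

This section describes the model and a constraint that truthfulness places on any look-ahead policy.

### A. Problem Formulation

There are $N$ periods, and period $t$ runs from time $t-1$ to time $t$. The data are the following.

- Finite state sets $\mathcal S_0,\dots,\mathcal S_N$, each containing a reference state written $o$.
- Finite sets $\mathcal E_t$ of transitions (state–action pairs), each leading from a state of $\mathcal S_{t-1}$ to a state of $\mathcal S_t$. These sets are public, and may be periodic or otherwise time-varying.
- For each participant $j$, a private vector $\theta^j$ that assigns a reward to every transition. Rewards and bids of $j$ lie in a product over periods $\Theta^j=\prod_t\Theta^j_t$ that contains $0$.
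- An offer cap $B>0$, such that $\|\sum_j b^j\|_\infty\le B$ whenever $b^j\in\Theta^j$ for all $j$.

A path is identified with the incidence vector of its transitions. A *schedule* is a path from $o$ at time $0$ to $o$ at time $N$. With $\theta=\sum_j\theta^j$, the perfect-foresight value $V^*(\theta)$ is the maximum of $\theta\cdot y$ over schedules $y$.

**Assumption 1.** There is an integer $d\ge1$ such that every state at time $t+d$ can be reached from every state at time $t$, for $0\le t\le N-d$.

With *look-ahead* $p$, the bids for period $\tau$ are submitted, irrevocably, just before the operator selects the transition of period $\max(1,\tau-p+1)$. A *mechanism* consists of a possibly randomized dispatch policy that produces a schedule $X$, and of payments $P^j$. Participant $j$ has utility $\theta^j\cdot X-P^j$.

The mechanism is *strategy-proof* if, for all $j$, all $\theta^j$ and all fixed bids of the others, truthful bidding maximizes the expected utility of $j$. A deviating participant may know all of its future rewards and all bids of the others. It may also adapt its bids to the past dispatch.

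Let $x$ denote the expectation of $X$. In all cases below it depends only on the total bid, and we write $x(\theta)$. The loss under truthful bidding is

$$L(\theta)=V^*(\theta)-\theta\cdot x(\theta).\tag{1}$$

As a baseline, for $N\ge p\ge4d$, cut time into blocks of between $\lfloor p/2\rfloor$ and $p$ periods. Require state $o$ between blocks, and run VCG on each block. This is strategy-proof. Rerouting an optimal schedule during the first and last $d$ periods of each block gives

$$L(\theta)/N\le 4d\|\theta\|_\infty/\lfloor p/2\rfloor.\tag{2}$$

### B. Incentive Conditions

**Proposition 1.** Consider a strategy-proof mechanism with look-ahead $p$ and one participant, whose bid set is convex. Let $U(\theta)$ be its expected utility under truthful bidding. Then

$$U(\theta')\ge U(\theta)+(\theta'-\theta)\cdot x(\theta).\tag{3}$$

If $\phi$ is supported on periods up to $t$, and $\psi$ on periods from $t+p$ on, then

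$$U(\theta+\phi+\psi)-U(\theta+\psi)=U(\theta+\phi)-U(\theta)\tag{4}$$

whenever the four bids are admissible.

Identity (4) is symmetric in $\phi$ and $\psi$. Thus a strategy-proof mechanism that cannot see distant future bids must also, in expectation, forget distant past bids.

*Proof of Proposition 1:* The right side of (3) is the expected utility of bidding $\theta$ when the rewards are $\theta'$. Since $x$ is bounded, (3) makes $U$ convex and Lipschitz, with

$$U(\theta+\phi)-U(\theta)=\int_0^1\phi\cdot x(\theta+\lambda\phi)\,d\lambda.$$

The transitions up to period $t$ are selected before the bids affected by $\psi$ arrive. Adding $\psi$ therefore leaves the integrand unchanged. ∎

## III. NEAR-OPTIMALITY BOUNDS FOR STRATEGY-PROOF POLICIES

Proposition 1 suggests approximating $V^*$ by a convex function in which distant periods do not interact. We first state the bounds. We then build such a function and realize its gradient as an expected dispatch.

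### A. Main bound

Let $N\ge p\ge14d$, and set

$$h=\lfloor p/7\rfloor,\qquad n=\lfloor N/h\rfloor,\qquad D=3dB,\qquad K=21D.$$

Cut the periods into *cells* $1,\dots,n$ of length $h$, adding the remainder to the last cell. The *core* of a cell consists of the times at distance at least $d$ from both of its ends.

**Definition 1.** Let $M_k(u,v)$ be the largest reward of a path across cell $k$ from $u$ to $v$, and let $m_k=M_k(o,o)$. Two paths from $o$ to $o$ across the cell are *separated* if their states differ at every time of the core. Set

$$Q_k=\max_{y,y'\text{ separated}}\ \theta\cdot\frac{y+y'}2,\qquad \Delta_k=m_k-Q_k.$$

We call $\Delta_k$ the *margin* of the cell. It is $+\infty$ if no separated pair exists, and also for $k\notin\{1,\dots,n\}$.

**Definition 2.** A stretch of consecutive periods is *$\delta$-forcing* if there are a time $\tau$ in it and a state $z\in\mathcal S_\tau$ with the following property. Every path across the stretch that is not at $z$ at time $\tau$ earns at least $\delta$ less than some path with the same endpoints.

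A forcing stretch provides a forecast horizon: the optimal state at time $\tau$ does not depend on rewards outside the stretch.

**Assumption 2.** The total reward $\theta$ is random, and there are an integer $r\ge1$ and constants $\alpha,\delta>0$ such that each stretch of periods $ir+1,\dots,(i+1)r$ is $\delta$-forcing with conditional probability at least $\alpha$, given the rewards of earlier periods.

**Proposition 2 (main result).** Under Assumption 1, for $N\ge p\ge14d$, there is a mechanism with look-ahead $p$, depending only on the dynamics, $d$, $B$ and $p$, with the following properties.

(a) It is strategy-proof, and its payments are nonnegative.

(b) For every admissible $\theta$,

$$L(\theta)\le15\,dB\cdot\#\{k:\Delta_k\le K\}.$$

Moreover, there is an optimal schedule that the dispatch follows with probability one on every cell $k$ with $\Delta_{k-1},\Delta_k,\Delta_{k+1}>K$.

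(c) If Assumption 2 holds and $p\ge\max\{28(d+r),\ 4032\,drB/(\alpha\delta)\}$, then

$$\frac{\mathbb E\,L(\theta)}N\le\delta\exp\Big(-\frac{\alpha p}{128\,r}\Big).$$

Parts (a) and (b) need no probabilistic assumption, and the mechanism does not use $r$, $\alpha$ or $\delta$. Part (c) replaces the order $1/p$ in (2) by an exponential, without requiring stationarity or independence. The proof occupies the rest of this section.

### B. A convex approximate value function

We work on the open cube $\Omega=\{\theta:\|\theta\|_\infty<3B/2\}$. Replacing $d$ transitions of a path changes its reward by at most $D$. By Assumption 1,

$$|M_k(u,v)-M_k(u',v)|\le D,\qquad|M_k(u,v)-M_k(u,v')|\le D.\tag{5}$$

**Definition 3.** A cell with a small margin carries a bonus when it is entered and left at the reference state:

$$\widetilde M_k(u,v)=M_k(u,v)+\tfrac14(K-\Delta_k)^+\,\mathbf 1\{u=v=o\}.$$

*Window* $k$ consists of cells $k,\dots,k+3$ and starts and ends at $o$. Its value is

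$$W_k=\max_{s,s',s''}\big[M_k(o,s)+\widetilde M_{k+1}(s,s')+\widetilde M_{k+2}(s',s'')+M_{k+3}(s'',o)\big].$$

Cells outside $1,\dots,n$ are empty: their end states are $o$ and their values are $0$. The approximate value function is

$$\Phi(\theta)=\frac13\Big(\sum_{k=-2}^nW_k-\sum_{k=1}^nm_k\Big).\tag{6}$$

All entries of $M_k$ and $\widetilde M_k$ are convex in $\theta$, since they are maxima of affine functions. In particular,

$$\widetilde M_k(o,o)=\max\{m_k,\ (3m_k+Q_k+K)/4\}.\tag{7}$$

The difficulty lies in the concave terms $-m_k$ of (6). The next lemma provides two ways of cancelling them, on overlapping ranges of the margin.

**Lemma 1.** Let $\theta\in\Omega$.

(i) If $\Delta_k>4D$, then for all $u,v$,

$$M_k(u,v)=M_k(u,o)+M_k(o,v)-m_k.\tag{8}$$

(ii) If $\Delta_k<5D$, then every maximizer in $W_{k-1}$ and in $W_{k-2}$ has state $o$ at both ends of cell $k$.

*Proof:* (i) Take best paths from $u$ to $v$ and from $u'$ to $v'$. By (5), each earns at least $m_k-2D$. Suppose that they never meet. Reroute their first and last $d$ transitions so that both go from $o$ to $o$. This leaves the core unchanged, so we obtain separated paths that each earn at least $m_k-4D$. Then $\Delta_k\le4D$, a contradiction.

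The paths therefore meet, and exchanging their tails gives

$$M_k(u,v)+M_k(u',v')\le M_k(u,v')+M_k(u',v).$$

Interchanging $v$ and $v'$ gives equality. Now take $u'=v'=o$.

(ii) Cell $k$ is an inner cell of both windows. If its end states are not both $o$, set both to $o$. By (5), this costs at most $2D$ in cell $k$ and $D$ in each adjacent cell. No bonus is lost. The bonus gained exceeds $(K-5D)/4=4D$, so the objective strictly increases. ∎

**Proposition 3.** The function $\Phi$ is convex on $\Omega$.

*Proof:* For $a=0,1,2$, let $s_k^a$ be the state variable of window $k-a$ at the end of cell $k$. When cell $k$ is understood, write $u_a=s_{k-1}^a$ and $v_a=s_k^a$. Different windows have different variables. Grouping the terms of (6) by cell therefore gives

$$3\Phi=\max_{(s_k^a)}\ \sum_{k=1}^nF_k,\tag{9}$$

where

$$F_k=M_k(o,v_0)+\widetilde M_k(u_0,v_1)+\widetilde M_k(u_1,v_2)+M_k(u_2,o)-m_k.$$

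Fix a point of $\Omega$. Each $\Delta_k$ is continuous or identically infinite. On a small ball around the point, each cell thus satisfies either $\Delta_k>4D$ throughout or $\Delta_k<5D$ throughout. Assign each cell to one case that applies.

In the first case, (8) gives

$$F_k=M_k(u_2,v_0)+\widetilde M_k(u_0,v_1)+\widetilde M_k(u_1,v_2).$$

In the second case, Lemma 1(ii) lets us impose $u_0=u_1=v_1=v_2=o$ without changing (9) on the ball. Then (7) gives

$$F_k=M_k(o,v_0)+M_k(u_2,o)+\tfrac12(m_k+Q_k+K).$$

Both expressions are convex in $\theta$. On the ball, $3\Phi$ is therefore the maximum of a fixed finite family of convex functions. A locally convex function on an open convex set is convex. ∎

### C. Dispatch and payments

Every maximum above, including $V^*$, is a maximum of finitely many affine functions of $\theta$. Call $\theta$ *generic* if, in each of them, distinct affine functions take distinct values. This excludes finitely many hyperplanes.

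At a generic point, the maximizing states $s_k^a$ are unique, as is the best path $y_k(u,v)$ across cell $k$. If separated pairs exist, the mean $q_k$ of a best pair is also unique, and we select a pair with that mean by a fixed rule.

At any other point, we make all choices as at $\theta_\varepsilon=\theta+(\varepsilon,\varepsilon^2,\dots)$ for small $\varepsilon>0$, using a fixed order of the transitions. These points are generic, and the choices are eventually constant as $\varepsilon\downarrow0$. Each choice still depends only on the bids in its own cell or window.

The operator draws a label $A_k\in\{0,1,2\}$ to decide which window sets the state at the end of cell $k$. Take independent fair bits $\xi_k$ and independent uniform variables $\zeta_k\in\{0,1,2\}$, and define $A_k$ as follows.

| $(\xi_k,\xi_{k+1})$ | $(0,0)$ | $(1,0)$ | $(1,1)$ | $(0,1)$ |
|---|---|---|---|---|
| $A_k$ | $0$ | $1$ | $2$ | $\zeta_k$ |

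Given $\xi_k$, the labels $A_{k-1}$ and $A_k$ are independent. Their respective laws are $(\frac12,\frac12,0)$ and $(\frac23,\frac16,\frac16)$ if $\xi_k=0$. They are $(\frac16,\frac16,\frac23)$ and $(0,\frac12,\frac12)$ if $\xi_k=1$. Hence each label is uniform, and

$$\Pr(A_{k-1}=2,A_k=0)=0,\qquad\Pr(A_{k-1}=a,A_k=a+1)=\tfrac1{12}\quad(a=0,1).\tag{10}$$

**Definition 4.** Given the total bid $b=\sum_jb^j$, the mechanism computes the quantities above at $\theta=b$ and proceeds as follows.

1) It crosses cell $k$ from $u=s_{k-1}^{A_{k-1}}$ to $v=s_k^{A_k}$.

2) If $\Delta_k<K$, $u=v=o$ and $A_k=A_{k-1}+1$, it follows one path of the best separated pair, chosen by a fresh fair coin. Otherwise it follows $y_k(u,v)$.

3) With $x(b)$ the expectation of this dispatch for fixed $b$, it charges

$$P^j=b^j\cdot x(b)-\Phi(b)+\Phi(b-b^j).\tag{11}$$

Random variables are drawn only when first needed. The dispatch is a schedule by construction, and on cell $k$ it depends only on the bids for cells $k-3,\dots,k+3$. The payments are sums of terms that each involve at most seven consecutive cells, so they can be settled as time advances.

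The values $M_k$ are computed by backward recursion, and $Q_k$ by backward recursion on pairs of states. The work per cell is polynomial in $p$ and in the number of transitions per period.

**Proposition 4.** For all $\theta,\theta'\in\Omega$,

$$\Phi(\theta')\ge\Phi(\theta)+(\theta'-\theta)\cdot x(\theta).\tag{12}$$

*Proof:* It suffices to show that $x=\nabla\Phi$ at generic points. Proposition 3 then gives (12) at $\theta_\varepsilon$, and we let $\varepsilon\downarrow0$.

Fix a cell and omit its index from $y$ and $q$. If $\Delta_k<K$, let $c_k$ be the number of $a\in\{0,1\}$ with $u_a=v_{a+1}=o$. Otherwise let $c_k=0$, and omit the terms containing $q$ below. By (7) and (9), the part of $3\nabla\Phi$ on this cell is

$$y(o,v_0)+y(u_0,v_1)+y(u_1,v_2)+y(u_2,o)-y(o,o)+\tfrac{c_k}4\big(q-y(o,o)\big).$$

By (10), the part of $3x$ on this cell is

$$3\,\mathbb E\,y(u_{A_{k-1}},v_{A_k})+\tfrac{c_k}4\big(q-y(o,o)\big).$$

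We must therefore prove

$$3\,\mathbb E\,y(u_{A_{k-1}},v_{A_k})=y(o,v_0)+y(u_0,v_1)+y(u_1,v_2)+y(u_2,o)-y(o,o).\tag{13}$$

Suppose that $\Delta_k>4D$. Then (8) holds near $\theta$, and differentiating it gives $y(u,v)=y(u,o)+y(o,v)-y(o,o)$. Since the labels are uniform, both sides of (13) equal

$$\sum_ay(u_a,o)+\sum_ay(o,v_a)-3y(o,o).$$

Suppose instead that $\Delta_k\le4D$. Then $u_0=u_1=v_1=v_2=o$ by Lemma 1(ii). The events $A_{k-1}=2$ and $A_k=0$ are disjoint, and each has probability $1/3$. Both sides of (13) thus equal $y(u_2,o)+y(o,v_0)+y(o,o)$. ∎

### D. Proof of Proposition 2

*(a)* Six consecutive cells contain at most $7h\le p$ periods. All bids up to cell $k+3$ are therefore submitted before the dispatch of cell $k-2$ begins, or at the outset if $k\le2$. In particular, the mechanism respects the look-ahead.

These bids can depend only on random variables used in cells up to $k-3$. Those cells use $\xi_i$ for $i\le k-2$, $\zeta_i$ for $i\le k-3$, and their own coins. Cell $k$ uses $\xi_{k-1},\xi_k,\xi_{k+1},\zeta_{k-1},\zeta_k$ and its own coin. Its randomness is thus independent of the bids on which its dispatch depends. Consequently $\mathbb EX=\mathbb E\,x(b)$, even when $b$ results from adaptive bidding.

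Let $w$ be the fixed total bid of the participants other than $j$, so that $b=b^j+w$. By (11) and (12), the expected utility of $j$ is

$$\mathbb E\big[\Phi(b)+(\theta^j-b^j)\cdot x(b)\big]-\Phi(w)\le\Phi(\theta^j+w)-\Phi(w).$$

Truthful bidding attains this bound. Taking $\theta=b$ and $\theta'=w$ in (12) gives $P^j\ge0$.

*(b)* A margin that exceeds $K$ at $\theta$ also does so at $\theta_\varepsilon$ for small $\varepsilon$. By continuity, we may therefore assume that $\theta$ is generic. Let $\nu=\#\{k:\Delta_k\le K\}$.

In (9), give all windows the states of the optimal schedule. If that schedule crosses cell $k$ from $u$ to $v$, then

$$F_k\ge2M_k(u,v)+M_k(u,o)+M_k(o,v)-m_k.$$

When $\Delta_k>K$, the right side equals $3M_k(u,v)$ by (8). It is always at least $3M_k(u,v)-2D$ by (5). Hence $\Phi\ge V^*-2D\nu/3$.

Near $\theta$, the function $\Phi$ is affine with gradient $x(\theta)$ and constant term $\frac K{12}\sum_kc_k\le K\nu/6$. Therefore

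$$L(\theta)\le\Big(\frac{2D}3+\frac K6\Big)\nu\le5D\nu=15\,dB\,\nu.$$

Now suppose that $\Delta_k,\Delta_{k+1}>K$. Neither cell carries a bonus, and both satisfy (8). The state $s$ between them then enters each of the three windows that optimize it only through $M_k(o,s)+M_{k+1}(s,o)$. The same is true in the full problem. All four problems thus select the same state. Applying this at both ends of cell $k$ proves the second claim.

*(c)* The hypothesis gives $h\ge4(d+r)$ and $h\ge p/8$. The core of a given cell contains $n_0$ of the stretches of Assumption 2, where

$$n_0\ge\frac{h-2d}r-2\ge\frac h{2r}\ge\frac p{16r}.$$

Let $Z$ of them be $\delta$-forcing. In each forcing stretch, at least one path of any separated pair misses the forced state, and can be improved there by $\delta$. Improvements in different stretches are compatible, because they preserve endpoints. Hence $2Q_k+\delta Z\le2m_k$, that is, $\Delta_k\ge\delta Z/2$.

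By Assumption 2, $Z$ stochastically dominates a binomial variable with parameters $n_0$ and $\alpha$. The hypothesis on $p$ gives $2K/\delta\le\alpha n_0/2$. The Chernoff bound yields

$$\Pr(\Delta_k\le K)\le\Pr(Z\le\alpha n_0/2)\le e^{-\alpha n_0/8}\le e^{-\alpha p/(128r)}.$$

The claim follows from (b), since $n\le8N/p$ and $120\,dB/p\le\delta$. ∎

## IV. LOWER BOUNDS AND THE OFFER CAP

This section shows that the exponential form of Proposition 2(c), and its requirement that $p$ grow linearly with $B$, cannot be improved in general.

### A. A two-state problem

Take states $\{0,1\}$, with $o=0$ and all four transitions in every period. A single participant may submit any bid with entries in $[-B,B]$, where $B\ge2$. Its true rewards are independent across periods, and each period is of one of two kinds.

- With probability $1/2$ it is *quiet*. Changing state earns $-2$, and staying earns $0$.
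- With probability $1/4$ for each $z\in\{0,1\}$, it is a *call for $z$*. Transitions that start from $z$ earn $1$, and the others earn $0$.

Two consecutive calls form a $1$-forcing stretch. Assumptions 1 and 2 thus hold with $d=1$, $r=2$, $\alpha=1/4$ and $\delta=1$.

A mechanism is *maximal in distributional range* [9] if $x(\theta)$ maximizes $\theta\cdot x$ over a fixed set. This includes the baseline (2), with fixed or randomly shifted blocks.

### B. Bounds

**Proposition 5.** For this problem, with $N\ge p$, the following bounds hold even if the operator knows the law of the rewards.

(a) Every policy with look-ahead $p$ has $\mathbb EL\ge(N-p)2^{-p-2}$.

(b) If $B\ge24p$, every strategy-proof mechanism with look-ahead $p$ has $\mathbb EL\ge N/(32p)-1$.

(c) The bound of (b) holds for every $B\ge2$ if the mechanism is also maximal in distributional range.

Together with (2) and Proposition 2(c), these bounds identify two regimes.

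**Corollary 1.** For this problem, as $N\to\infty$, the least expected loss per period of a strategy-proof mechanism is $e^{-\Theta(p)}$ if $2\le B\le p/32256$, and $\Theta(1/p)$ if $B\ge24p$.

The true rewards are the same in both regimes. The larger loss is caused by bids that are allowed but never submitted by a truthful participant.

*Proof of Proposition 5:* The calls cut the times $0,\dots,N$ into *runs*, within which consecutive times are joined by quiet periods. Let $y$ be the schedule that equals $0$ on the first and last runs. On each inner run, let it equal the state requested by the call that ends the run.

The loss $\ell(X)=\theta\cdot(y-X)$ of a schedule $X$ is a sum over runs. Each switch inside a run costs $2$. Missing the call at the end of an inner run costs $1$. A gain of $1$ is possible only in the first run, and it requires a switch there. The loss in a run is therefore at least the number of switches in it. It is also at least $1$ if $X$ differs from $y$ anywhere in the run. In particular, $y$ is optimal.

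*(a)* For $t\le N-p$, periods $t$ and $t+p$ are consecutive calls with probability $2^{-p-1}$. The state at time $t$ is selected before the second call is known. On this event it differs from $y$ with probability $1/2$, and the run then loses at least $1$. Sum over $t$.

*(b)* Fix $\theta$. Mark the calls whose period is a multiple of $p$, except the earliest of them. Their number $\mu$ satisfies $\mathbb E\mu\ge N/(2p)-3/2$. Each marked call ends a different inner run.

Call a transition *crossing* if exactly one of its two states agrees with $y$. A crossing inside a run is a switch. A crossing at a call is adjacent to a run in which $X$ differs from $y$. Thus $X$ has at most $3\ell(X)$ crossings. It also misses at most $\ell(X)$ marked calls.

For $\sigma\in\{+,-\}^\mu$, define a bid $b^\sigma$ as follows. Put $-B$ on all crossing transitions and $0$ on the others. In the $i$th marked period, add $B$ to the transitions that start from the requested state if $\sigma_i=+$, and from the other state if $\sigma_i=-$. These bids respect the cap.

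Write $b^+,b^-$ for the two constant sign patterns, and $b^1,b^2$ for the two alternating patterns. The marks are at least $p$ periods apart. By (4), $U(b^\sigma)$ is a sum of functions of the individual signs, so

$$U(b^+)+U(b^-)=U(b^1)+U(b^2).\tag{14}$$

Under an alternating pattern, a schedule needs a crossing to collect the amounts added at two consecutive marks. With $\chi$ crossings, it collects at most $(\mu+1+\chi)/2$ of them and pays $\chi B$. By (3),

$$U(b^i)\le U(0)+b^i\cdot x(b^i)\le U(0)+B(\mu+1)/2,\qquad i=1,2.\tag{15}$$

Next, apply (3) from $0$ to $\theta$ and from $\theta$ to $b^+$. The entries of $\theta$ lie in $[-2,1]$, so

$$U(b^+)\ge U(0)-3N+b^+\cdot x(\theta)\ge U(0)-3N+B\big(\mu-4L(\theta)\big).\tag{16}$$

Let $\theta'$ be $\theta$ with all requests reversed. Its optimal schedule is complementary to $y$ on the inner runs. It therefore defines the same crossing transitions, except possibly at the first and last calls. The same argument gives

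$$U(b^-)\ge U(0)-3N+B\big(\mu-4L(\theta')-2\big).\tag{17}$$

Combining (14)–(17), we obtain

$$4L(\theta)+4L(\theta')\ge\mu-3-6N/B.$$

Since $\theta'$ has the same law as $\theta$ and $B\ge24p$, taking expectations gives $8\,\mathbb EL\ge N/(4p)-9/2$. This proves (b).

*(c)* Suppose that $\lambda=B/(24p)<1$. The functions $U(\lambda\theta)/\lambda$ and $x(\lambda\theta)$ satisfy (3) and (4) on the cube of radius $24p$, so the proof of (b) applies to them. Maximality over a fixed set gives $\theta\cdot x(\lambda\theta)=\theta\cdot x(\theta)$ for the true rewards. The loss is therefore unchanged. ∎

## V. APPLICATION TO GRID-LEVEL STORAGE

We return to the battery of [1], with its prices now reported by a strategic participant.

### A. Model Description

The unit of energy is one period at full power. The charge level $s_t\in[0,C]$ and the discharge $a_t\in[-1,1]$ are multiples of a step $\eta$, where $1/\eta$ and $C/\eta$ are integers. They satisfy $s_t=s_{t-1}-a_t$. The reference state is the empty battery, and Assumption 1 holds with $d=\lceil C\rceil$. The 10 kWh, 5 kW unit of [1] has $C=2$ for hourly periods.

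The participant values energy at $\pi_t\in[-B,B]$ and earns $\pi_ta_t$. Its bids are prices in the same interval.

**Definition 5.** A *terminal-reward policy* applies, in each period $t\le N-p$, the first action of a feasible plan that maximizes

$$\sum_{i=0}^{p-1}\gamma^i\pi_{t+i}a_{t+i}+G_t(s_{t+p-1})$$

for the reported prices. Here $0<\gamma\le1$. The function $G_t$ may be random and may depend on everything known in period $t$. It may take the value $-\infty$, provided that the maximum is finite.

This class includes plain truncation, terminal constraints, and the periodic extensions of the window proposed in [1].

### B. Terminal rewards can be exploited

**Proposition 6.** Let $C\ge2$, $p>d$ and $N\ge2p+2$. For every terminal-reward policy and every payment rule, there are true prices for which some misreport raises the participant's expected total utility by at least $B/72$.

The bound does not decrease with $p$, so lengthening the horizon does not remove the opportunity.

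*Proof:* We first show that if $t\le N-p$ and $|\pi_t|$ exceeds all later absolute prices, then the policy charges as much as possible when $\pi_t<0$, and discharges as much as possible when $\pi_t>0$.

Suppose that $\pi_t<0$ and a plan has $s_t<\min(s_{t-1}+1,C)$. Let $\tau>t$ be the first period in which it does not discharge at full power. Since $s_t<d$, we have $\tau\le t+d\le t+p-1$. Raise $s_t,\dots,s_{\tau-1}$ by $\eta$. The plan remains feasible, keeps its terminal level, and gains $\eta(\gamma^{\tau-t}\pi_\tau-\pi_t)>0$. So it was not optimal. The case $\pi_t>0$ is symmetric.

Let $T\in\{p+1,p+2\}$ be even, and fix $B>\rho_2>\dots>\rho_{T-1}>3B/4$. Consider the prices

$$\pi_1=u,\qquad\pi_t=(-1)^{t+1}\rho_t\quad(1<t<T),\qquad\pi_T=v\in\{B/4,\,3B/4\},$$

followed by zeros.

If $u=-B$, the levels before period $T$ are $1,2,1,\dots,2,1$, and $a_T=1$. If $u=B$, they are $0,1,0,\dots,1,0$, and $a_T=0$. The expected first action $f(u)$ does not depend on $v$, because $T>p$. It satisfies $f(-B)=-1$ and $f(B)=0$.

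Go around the following cycle of 18 steps, starting at $(u,v)=(-B,B/4)$. Raise $v$, raise $u$ to $B$ in eight equal steps, lower $v$, and lower $u$ in eight equal steps.

For a step from $\pi$ to $\pi'$, let $\bar a(\pi)$ be the vector of expected actions under the bid $\pi$. A participant with true prices $\pi'$ gains

$$U(\pi)+(\pi'-\pi)\cdot\bar a(\pi)-U(\pi')$$

by reporting $\pi$, where $U$ is the expected utility of truthful bidding. Around the cycle the terms in $U$ cancel, and the gains sum to

$$\frac B2+\frac B4\big(f(-B)-f(B)\big)=\frac B4.$$

One of the 18 gains is therefore at least $B/72$. ∎

### C. Results for cyclo-stationary prices

**Corollary 2.** Suppose that the true prices lie in $[-B,B]$, are independent, and have laws of period $r$. Suppose that the cycle contains $2d$ consecutive periods such that, with probability at least $\alpha>0$, each of the first $d$ prices is at least $g>0$ below each of the last $d$. If

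$$N\ge p\ge\max\{28(d+r),\ 4032\,drB/(\alpha\eta g)\},$$

then the mechanism of Definition 4 is strategy-proof, and its expected loss per period is at most $\eta g\,e^{-\alpha p/(128r)}$.

*Proof:* On the stated event, take a path across these $2d$ periods that is not full at the midpoint. Its level there is less than $d$. It therefore has a last period $t$ in the first half in which it does not charge at full power. Likewise, it has a first period $\tau$ in the second half in which it does not discharge at full power.

The levels $s_t,\dots,s_{\tau-1}$ are at most the midpoint level. Raising them by $\eta$ is feasible, preserves the endpoints, and gains $\eta(\pi_\tau-\pi_t)\ge\eta g$. These periods, and hence the cycle containing them, are $\eta g$-forcing. Proposition 2 applies with $\delta=\eta g$. ∎

If the battery can hold intermediate levels, randomization is unnecessary. The mean $x(b)$ satisfies the linear power and energy constraints and gives the same expected utilities, so it can be dispatched directly.

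## VI. CONCLUSION

For finite systems with deterministic, controllable dynamics, exact strategy-proofness is compatible with an exponentially small end-of-horizon loss, provided that forecast horizons recur and the look-ahead is large relative to the offer cap. The mechanism solves overlapping problems that start and end at a reference state, subtracts their overlaps, and restores convexity with a bonus on cells of small margin. The two-state example shows that the condition on the cap is needed in general. The battery example shows that terminal rewards cannot replace the construction.

Several questions remain. Our constants are large, and $\alpha$ may be very small when the state describes many units at once. The payments need not balance the operator's budget. The construction also relies on optimal paths meeting exactly, so stochastic transitions and general continuous dispatch require further ideas. Finally, we do not know whether a deterministic mechanism can attain an exponentially small loss when the dispatch is indivisible.
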